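# The Temperature of Adaptive Loss Scaling: Sharp Worst-Case Guarantees with Fixed Adam Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimizer ALSO of Feoktistov et al. (2025) multiplies $n$ sample losses by softmax weights at temperature $\lambda$ and passes the result to Adam. An exact solution of the underlying robust problem has worst-sample loss within $\lambda\log n$ of the optimum. We ask what the algorithm itself guarantees when the batch size $B$ and the Adam parameters stay fixed. For convex losses, small steps and a scalar second moment without stabilizer, we prove matching upper and lower bounds of
$$(1+o(1))\;\lambda\log n\cdot\frac{n\log(1/\beta_2)}{2B}.$$
The upper bound extends to non-convex losses. Lowering $\lambda$ therefore gives any prescribed accuracy at fixed $\beta_2$, even with $B=1$, although the same update can fail on the average loss. With a coordinate-wise second moment the conclusion is reversed. For all large $n$ there are linear losses with a common descent direction on which the worst loss grows linearly, for every $\lambda$ and for every other slowly varying weighting rule.

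## 1 Introduction

Training usually minimizes the average of the sample losses $f_1,\dots,f_n$. Distributionally Robust Optimization (DRO) instead lets an adversary reweight them. With a Kullback–Leibler penalty toward the uniform distribution $\hat\pi$, the problem is
$$\min_{\theta\in\mathbb R^d}\Big\{\Phi(\theta):=\max_{\pi}\ \sum_{i=1}^n\pi_if_i(\theta)-\lambda\,\mathrm{KL}[\pi\|\hat\pi]\Big\},\tag{1}$$
where $\pi$ ranges over probability vectors. Let $F=\max_if_i$. Since $F-\lambda\log n\le\Phi\le F$, a solution of (1) minimizes the worst loss up to $\lambda\log n$.

ALSO (Feoktistov et al., 2025) draws uniform batches, scales the losses by $\pi$ and takes an Adam step. Its gradient estimate is unbiased, but Adam is not linear in that estimate. A heavily weighted sample is seen only once every $n/B$ steps. When it appears, it inflates its own denominator. When it has been absent for long, the denominator decays and lightly weighted samples take full-size steps. This leads to our question:

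*How much of the robustness requested through $\lambda$ survives the passage through Adam?*

Our results are as follows.

- **Effective weights.** We determine the weights that Adam applies to any fixed weight vector. Ratios of consecutive weights are raised to explicit powers that depend on their rank (Theorem 1).
- **Convergence with fixed parameters.** Scalar ALSO reaches any accuracy for $F$ without changing $B,\beta_1,\beta_2$ or the negative momentum. Accuracy is measured by function value for convex losses and by stationarity otherwise (Theorem 2).
- **The sharp temperature.** A lower bound matches the leading constant. Without a stabilizer, the temperature is multiplied by about $n\log(1/\beta_2)/(2B)$ (Theorem 3, Corollary 4). Sampling from $\pi$ removes this factor (Proposition 5).
- **Coordinate-wise Adam.** No slowly varying weights give such a guarantee for the coordinate-wise update (Theorem 6).

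## 2 Background

The convergence theorem of Feoktistov et al. (2025) ties the parameters to the target accuracy $\epsilon$. It takes $B$ of order $\epsilon^{-2}$, $\beta_1$ of order $\epsilon$ and $1-\beta_2$ of order $\epsilon^2$. Its proof uses a scalar second moment generated by an auxiliary copy of the process, and leaves out the negative momentum. We keep all these parameters fixed and compute the second moment from the algorithm's own gradients.

For the average loss, fixed parameters admit no general convergence theorem. Reddi et al. (2018) give a one-dimensional convex counterexample for every $\beta_1<\sqrt{\beta_2}$, so scalar Adam fails as well. Zhang et al. (2026) prove convergence of unmodified Adam when $\beta_2$ exceeds a threshold that increases with $n$. Outside the realizable case, their guarantee is a neighborhood of the critical points. Theorem 2 shows that, for the worst loss and the scalar update, neither such a threshold nor realizability is needed.

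The closest mechanism appears in Kar (2026). That work treats the logit of a rare token as an instance of the construction of Reddi et al. and computes its shifted fixed point in closed form. The same decay of the second moment between rare events drives our lower bound. Here the large gradients are created by an evolving adversary, and the matching upper bound holds for arbitrary losses in any dimension.

## 3 Problem Statement

We study ALSO with one weight per sample, uniform prior, no weight decay and the softmax update (Option I of the source). Let $n\ge2$ and $1\le B\le n$. Start from $\theta^1$, with $u^1,g^0,p^0,m^0,v^0$ all zero. At step $k$, draw $i_1,\dots,i_B$ independently and uniformly, and set
$$
\begin{aligned}
\pi^k&=\operatorname{softmax}(u^k/\lambda),\\
g^k&=\tfrac nB\textstyle\sum_b\pi^k_{i_b}\nabla f_{i_b}(\theta^k),&\hat g^k&=(1+\alpha)g^k-\alpha g^{k-1},\\
p^k&=\tfrac nB\textstyle\sum_be_{i_b}f_{i_b}(\theta^k),&\hat p^k&=(1+\alpha)p^k-\alpha p^{k-1},\\
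m^k&=\beta_1m^{k-1}+(1-\beta_1)\hat g^k,&v^k&=\beta_2v^{k-1}+(1-\beta_2)\|\hat g^k\|^2,\\
\theta^{k+1}&=\theta^k-\gamma_\theta\,m^k/(\sqrt{v^k}+\varepsilon),&u^{k+1}&=(1-a)u^k+a\hat p^k .
\end{aligned}
$$
Here $a=\gamma_\pi\lambda/(1+\gamma_\pi\lambda)$, the stabilizer is $\varepsilon\ge0$, and $0/0=0$. The recursion for $u$ is the mirror ascent step of ALSO, written for $\lambda\log\pi$ up to an additive constant. As in the source's analysis, bias correction is omitted.

We call this method *scalar ALSO*. In *coordinate-wise ALSO* each coordinate has its own second moment. The two coincide for $d=1$.

**Assumption 1.** Each $f_i$ is $K$-Lipschitz and $L$-smooth, with $K,L>0$.

**Assumption 2.** $\alpha,\beta_1\ge0$ and $\max\{\beta_1,\alpha/(1+\alpha)\}<\sqrt{\beta_2}<1$.

Both assumptions are in force throughout. The second covers $(\alpha,\beta_1,\beta_2)=(1,0.9,0.999)$. Put
$$\delta=1-\beta_2,\qquad r=\beta_2^{-1/2},\qquad \rho_j=\frac{2B\log(1-j/n)}{\log\beta_2},\qquad\rho=\rho_1\approx\frac{2B}{n\log(1/\beta_2)}.$$
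A batch misses $j$ given samples with probability $r^{-\rho_j}$. The two momenta enter our bounds only through
$$\kappa_-=\frac{\min\{M(0),M(r)\}}{\sqrt{2\delta}\,(1+\alpha+\alpha r)},\qquad\kappa_+=\frac{\max\{M(0),M(r)\}}{\sqrt\delta\,(1+\alpha-\alpha r)},\qquad\kappa=\frac{\kappa_+}{\kappa_-}\ge1,$$
where $M(z)=(1-\beta_1)(1+\alpha-\alpha z)/(1-\beta_1z)$.

To isolate the error that smaller steps cannot remove, we use the following limit.

**Definition (small-step regime).** Fix $t>0$ and all parameters except the stepsizes. Run $T=\lfloor t/\gamma_\theta\rfloor$ iterations and let
$$\gamma_\pi\to0,\qquad\gamma_\theta/\gamma_\pi\to0,\qquad\gamma_\pi\log(1/\gamma_\theta)\to0.$$
An example is $\gamma_\theta=\gamma_\pi^2$. In this regime, "with high probability" means with probability tending to one. The symbol $o(1)$ denotes a quantity that tends to zero in probability, uniformly over the $T$ iterations.

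## 4 Adam with Frozen Weights

We begin with a simpler system that explains the exponent $\rho$. Take $\varepsilon=0$, constant gradients $\xi_i$, and constant weights $w_i=n\pi_i$ with $w_1\ge\dots\ge w_n>0$.

Write $m^k=\sum_im_i^k\xi_i$, where $m^k_i$ collects the contributions of sample $i$. Its *effective weight* is
$$\tilde w_i=\lim_{k\to\infty}n\,\mathbb E\big[m_i^k/\sqrt{v^k}\big].$$
The mean step thus tends to $-\frac{\gamma_\theta}n\sum_i\tilde w_i\xi_i$.

**Theorem 1.** *Suppose that $\|g^k\|\ge\nu\max_bw_{i_b}$ for every batch, with $\nu>0$. Let $\chi=\min_{0\le j<n}|1-\rho_j|$ and*
$$\Pi_i=\prod_{j<i}\Big(\frac{w_{j+1}}{w_j}\Big)^{\min\{1,\rho_j\}}.$$
*Then, with $2/0=\infty$,*
$$\frac{\kappa_-\sqrt\delta}{rK\sqrt n}\,\Pi_i\ \le\ \tilde w_i\ \le\ \frac{\kappa_+r}{\nu}\min\Big\{\frac2\chi,\ 1+\log\frac{w_1}{w_i}\Big\}\,\Pi_i .$$

The proof is in Appendix B.

**Discussion.** The hypothesis holds with $\nu$ independent of $w$ if no convex combination of at most $B$ gradients vanishes. For $B=1$ this just means $\xi_i\ne0$. The theorem also applies to each coordinate of coordinate-wise Adam that satisfies the hypothesis.

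If $\rho\ge1$, then $\Pi_i=w_i/w_1$. Otherwise Adam flattens roughly the $1/\rho$ largest weights. For softmax weights, the gap between the $j$-th and $(j+1)$-th largest losses is seen at temperature $\lambda/\min\{1,\rho_j\}$. The distortion is strongest on the samples that matter most for robustness.

## 5 The Temperature of ALSO

We now return to the full algorithm, in which both $\theta$ and $\pi$ move.

### 5.1 Convergence with fixed parameters

For non-convex losses we measure stationarity of $F$ by the gradient of its Moreau envelope $\mathcal M(\theta)=\min_y\{F(y)+L\|y-\theta\|^2\}$, following Davis and Drusvyatskiy (2019).

**Theorem 2.** *Run scalar ALSO in the small-step regime with $0\le\varepsilon\le K$. Let $\Delta,D>0$ satisfy*
$$\frac\Delta\lambda\ \ge\ \min\Big\{\log(8B)+\max\Big\{2,\frac1\rho\Big\}\log\frac{64\kappa nKD}{\sqrt\delta\,\Delta},\ \ \log\frac{32\kappa n^2K}{\varepsilon}\Big\},\tag{2}$$
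*and put $c_0=\kappa_-\sqrt\delta\,\Delta/(32nK)$. Then each of the following holds with high probability.*

1. *If the losses are convex, $\theta^*$ is any fixed point with $\|\theta^1-\theta^*\|\le D/2$, and $t>D^2/(8c_0)$, then*
$$\min_{k\le T}F(\theta^k)\le F(\theta^*)+\Delta.$$
2. *If $D=K/(2L)$ and $t>(F(\theta^1)-\inf F)/(2Lc_0)$, then*
$$\min_{k\le T}\|\nabla\mathcal M(\theta^k)\|^2\le4L\Delta.$$

The proof is in Appendix C.

**Discussion.** Condition (2) can always be met by lowering $\lambda$. The reason the counterexamples for the average loss do not apply is geometric. Away from a solution, every sample with nearly maximal loss pulls toward the solution, so any positive rescaling of these gradients still makes progress. Only samples with much smaller loss can pull the wrong way. Their weights are exponentially small, and Adam reduces this suppression to a positive power of itself without removing it.

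### 5.2 A matching lower bound

Consider $d=1$ and
$$f_1(\theta)=-\theta,\qquad f_2(\theta)=\dots=f_n(\theta)=\theta/(n-1).\tag{3}$$
Both $F$ and $\Phi$ are minimized at $\theta=0$ for every $\lambda$, and $F(0)=0$.

**Theorem 3.** *Run ALSO on (3) in the small-step regime, and let*
$$0<x<\frac{(n-1)\lambda}{n}\Big(\min\Big\{\frac1\rho\log\frac{\sqrt\delta\,n}{5\kappa B},\ \log\frac1\varepsilon\Big\}-\log(2rn^2)\Big).\tag{4}$$

1. *If $\theta^1\le-x$, then $\min_{k\le T}F(\theta^k)\ge x-o(1)$ for every $t$.*
2. *If $\theta^1=0$, then $\frac1T\sum_{k\le T}F(\theta^k)\ge x-C/t-o(1)$, where $C$ does not depend on $t$.*

Thus the iterates cannot approach the solution, and they leave it if started there. The two theorems together identify the leading constant.

**Corollary 4.** *Fix $B,\alpha,\beta_1,\beta_2$ and $x\in(0,1)$. Let $\varepsilon=0$, and choose $\lambda$ so that $\lambda\log n/\rho=x$. Consider all instances with $n$ convex losses, $K=1$, and a minimizer of $F$ within distance one of $\theta^1$. Let $\Delta_n$ be the infimum of those $\Delta$ for which, on each such instance and for some $t$, scalar ALSO satisfies $\min_{k\le T}F(\theta^k)\le\min F+\Delta$ with high probability. Then $\Delta_n\to x$ as $n\to\infty$.*

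Both proofs are in Appendix D.

**Discussion.** For this $\lambda$, the exact solution of (1) has excess worst loss at most $\lambda\log n=O(1/n)$. The algorithm has a constant excess. Its guarantee is that of problem (1) at temperature $\lambda/\rho$, and neither momentum changes the leading constant.

### 5.3 Sampling from the weights

Feoktistov et al. also propose drawing the batch from $\pi^k$, and show that this is unbiased too. Under Adam the two choices have different guarantees.

**Proposition 5.** *In scalar ALSO, replace $g^k$ by the unweighted mean gradient of $B$ independent draws from $\pi^k$. Keep a separate uniform batch for $p^k$. Then Theorem 2 holds with (2) replaced by*
$$\frac\Delta\lambda\ge\log\frac{64\kappa Bn^2KD}{\sqrt\delta\,\Delta}.$$

The factor $1/\rho$ has disappeared, even for $\varepsilon=0$. The proof is in Appendix C.

### 5.4 Coordinate-wise second moments

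A scalar denominator changes only the lengths of the sample gradients. A coordinate-wise denominator also changes their directions, and slowly varying weights cannot compensate for this.

**Theorem 6.** *Suppose that $n\ge13\kappa B\ell$, where*
$$\ell=1+\Big\lceil\frac{2\log(16n^2B/\sqrt\delta)}{\log(1/\beta_2)}\Big\rceil .$$
*Take $d=n$, $\theta^1=0$ and $f_i(\theta)=2n\theta_i-\sum_j\theta_j$. There is $\varepsilon_*>0$ such that, for all $\varepsilon\le\varepsilon_*$ and all $\lambda>0$, coordinate-wise ALSO in the small-step regime satisfies*
$$F(\theta^k)\ \ge\ \frac1n\sum_if_i(\theta^k)\ \ge\ \frac{\kappa_+B}{4n}\,\gamma_\theta k-o(1)\qquad(k\le T).$$
*The same holds for any positive probability vectors $\pi^k$ that are determined by the earlier batches and for which $\max_{i,k}|\log(\pi^{k+1}_i/\pi^k_i)|$ has a deterministic bound tending to zero.*

The proof is in Appendix E.

**Discussion.** Every loss decreases along $-\mathbf 1$, yet no iterate improves on the starting point by more than $o(1)$. Hence Theorem 2(1) has no coordinate-wise analogue. The condition on $n$ holds for all large $n$, since $\ell=O(\log n)$. Multiplying the losses by a large constant extends the example to any given $\varepsilon$. The earlier counterexamples concern uniform weights, whereas this single instance defeats every slowly varying adaptive rule.

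## 6 Limitations

The guarantees are asymptotic in the stepsizes, and we make no claim about optimal iteration counts. Batches are drawn with replacement. Theorem 2 needs one weight per sample: with a single group ALSO becomes Adam on the average loss, where the known counterexamples apply.

A positive stabilizer caps the effect in the scalar case at order $\lambda\log(n/\varepsilon)$, as (2) and (4) show. The factor $1/\rho$ also matters only for long epochs. The per-sample experiments of the source have $n/B<800$, which gives $\rho>2$ at the default $\beta_2=0.999$. For $n=1.28\cdot10^6$ and $B=256$, one gets $\rho\approx0.4$ at $\beta_2=0.999$ and $\rho\approx0.008$ at $\beta_2=0.95$. We report no experiments.

## 7 Related Work

**Bias of adaptive methods.** Dereich and Jentzen (2024) describe the limit of Adam through a vector field that differs from the gradient. Theorem 1 estimates such a field uniformly over the loss weights. Baek et al. (2026) approximate incremental Adam on structured data by weighted normalized gradient descent, with weights between data-dependent constants. Theorem 6 is related to the counterexamples for sign methods of Karimireddy et al. (2019).

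**Weighting and sampling.** Shalev-Shwartz and Wexler (2016) minimize the maximal loss by sampling from adversarial weights. An et al. (2021) explain the advantage of resampling over reweighting through the noise of SGD at positive stepsize. Our separation persists as the stepsizes vanish.

**Techniques.** Regrouping momentum terms by gradient is standard; see Défossez et al. (2022). The fact that steps on violated constraints approach a solution goes back to Motzkin and Schoenberg (1954). The envelope potential is due to Davis and Drusvyatskiy (2019).

## 8 Conclusion

With fixed Adam parameters, the robustness of loss scaling depends on the second moment. A scalar second moment raises the temperature by an explicit factor, which can be offset by lowering $\lambda$ or by sampling from the weights. A coordinate-wise second moment can cause an error that no temperature corrects.

## Appendix A. Auxiliary Lemmas

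Write $\gamma=\gamma_\theta$, and let $\mathcal F_k$ be generated by the first $k$ steps. For real $x$, let $x^\pm=\max\{\pm x,0\}$. Define
$$b_k=\sqrt{v^k}+\varepsilon,\qquad s_k^2=\sum_{j\le k}\beta_2^{k-j}\|g^j\|^2+\varepsilon^2/\delta .$$
Note that $\|g^k\|\le s_k$. The first lemma is deterministic and holds for any sequence $(g^k)$. It also applies to each coordinate of the coordinate-wise method.

**Lemma 7.** *We have $\|m^k/b_k\|\le C$, and for every $N$,*
$$\sum_{k\le N}\frac{m^k}{b_k}=\sum_{j\le N}\kappa_{j,N}\frac{g^j}{s_j}\quad\text{with }\kappa_{j,N}\in[\kappa_-,\kappa_+].\tag{5}$$
*If $P$ has a $1$-Lipschitz gradient and $\psi_k=\langle\nabla P(\theta^k),g^k\rangle/s_k$, then*
$$P(\theta^{N+1})\le P(\theta^1)-\gamma\sum_{k\le N}(\kappa_-\psi_k^+-\kappa_+\psi_k^-)+C\gamma^2N.\tag{6}$$
*The constant $C$ depends only on $\alpha,\beta_1,\beta_2$.*

*Proof.* Initial indices with $s_j=0$ contribute nothing and may be discarded. In the norm $(\sum_{j\le k}\beta_2^{k-j}\|x^j\|^2)^{1/2}$, the shifted sequence $(g^{j-1})_j$ has size at most $r$ times that of $(g^j)_j$. The triangle inequality therefore gives
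$$\sqrt\delta\,(1+\alpha-\alpha r)\,s_k\le b_k\le\sqrt{2\delta}\,(1+\alpha+\alpha r)\,s_k.\tag{7}$$
Also $b_j/b_k\le r^{k-j}$ for $k\ge j$.

Write $M(z)=\sum_lM_lz^l$. Then $m^k=\sum_{j\le k}M_{k-j}g^j$, so
$$\frac{m^k}{b_k}=\sum_{j\le k}\omega_{jk}\frac{g^j}{s_j},\qquad\omega_{jk}=\frac{s_j}{b_j}\,M_{k-j}\,\frac{b_j}{b_k}.$$
For $l\ge1$ we have $M_l=M_1\beta_1^{l-1}$. Since $\beta_1r<1$, the numbers $|\omega_{jk}|$ decay geometrically in $k-j$, which bounds the step.

The coefficients $M_l$ with $l\ge1$ have a common sign. Hence $\sum_{k=j}^NM_{k-j}b_j/b_k$ lies between the positive numbers $M(0)$ and $M(r)$. Together with (7), this proves (5) for $\kappa_{j,N}=\sum_{k=j}^N\omega_{jk}$.

Finally, smoothness gives
$$P(\theta^{N+1})\le P(\theta^1)-\gamma\sum_{j\le k\le N}\omega_{jk}\langle\nabla P(\theta^k),g^j/s_j\rangle+O(\gamma^2N).$$
Replacing $\nabla P(\theta^k)$ by $\nabla P(\theta^j)$ changes the right side by $O(\gamma^2\sum_{j\le k\le N}(k-j)|\omega_{jk}|)=O(\gamma^2N)$. Summing over $k$ gives (6). ∎

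**Lemma 8.** *In the small-step regime, on every sample path,*
$$\max_{i,\,k\le T}|\log(\pi_i^{k+1}/\pi_i^k)|=O(\gamma_\pi).\tag{8}$$
*Let $k_0=\lceil(\gamma\gamma_\pi)^{-1/2}\rceil=o(T)$. With high probability,*
$$\pi_i^k/\pi_{j}^k\le2\exp\big((f_i(\theta^k)-f_{j}(\theta^k))/\lambda\big)\quad\text{for all }i,j\text{ and }k_0\le k\le T.\tag{9}$$

*Proof.* By Lemma 7 the iterates stay in a fixed ball, so $\|p^k\|_\infty\le G$ for a constant $G$. Thus $\|u^k\|_\infty\le(1+2\alpha)G$ and $u^{k+1}-u^k=O(a)$, which gives (8).

Let $\bar u^{k+1}=\sum_{j\le k}a(1-a)^{k-j}p^j$. Then
$$u^{k+1}=\bar u^{k+1}+\alpha(\bar u^{k+1}-\bar u^k)=\bar u^{k+1}+O(a).$$
Write $f=(f_1,\dots,f_n)$. Since the steps have length $O(\gamma)$,
$$\bar u^{k+1}-f(\theta^{k+1})=\sum_{j\le k}a(1-a)^{k-j}\big(p^j-f(\theta^j)\big)+O\big(\gamma/a+(1-a)^k\big).$$
The last term tends to zero for $k\ge k_0-1$. The sum consists of martingale differences whose squared coefficients total at most $a$. By Azuma's inequality, the probability that some coordinate exceeds a fixed $x>0$ in absolute value for some $k\le T$ is at most $2nTe^{-x^2/(8aG^2)}\to0$. Hence $\|u^k-f(\theta^k)\|_\infty=o(1)$ for $k\ge k_0$, which implies (9). ∎

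**Lemma 9.** *Fix an integer $h\ge1$. If the variables $Z_k$ are uniformly bounded and $\mathcal F_{k+h}$-measurable, then*
$$\gamma\max_{N\le T}\Big|\sum_{h\le k\le N}\big(Z_k-\mathbb E[Z_k\mid\mathcal F_{k-h}]\big)\Big|=o(1).$$

*Proof.* Along each residue class modulo $2h$, the summands are bounded martingale differences. By Doob's inequality, the expectation of the left side is $O(\gamma\sqrt T)$. ∎

## Appendix B. Proof of Theorem 1

Index the batches backward from the current one by $l=0,1,\dots$, extending them to an infinite past. Let $W_l$ be the largest weight in batch $l$. Under this coupling $m_i^k$, $b_k$ and $s_k$ converge boundedly, and $b_k$ stays away from zero by (7). So $\tilde w_i$ exists.

Let $s$ be the limit of $s_k$. Regroup $\sum_km_i^k/b_k$ as in (5), which gives the same coefficients $\kappa_{j,N}$. By symmetry of the $B$ draws,
$$\kappa_-\le\frac{\tilde w_i}{w_i\,\mathbb E[1/s\mid i_1=i]}\le\kappa_+ ,$$
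where $i_1$ is the first draw of batch $0$.

Put $S=\max_{l\ge0}r^{-l}W_l$. For each of the at most $n$ weight values, its terms in $\sum_l\beta_2^lW_l^2$ total at most $1/\delta$ times the most recent one. Hence
$$\nu S\le s\le K\sqrt{n/\delta}\,S.$$
Replacing $i_1$ by $i$ turns $S$ into a variable between $\max\{w_i,S'\}/r$ and $\max\{w_i,S\}$, where $S'=\max_{l\ge0}r^{-l}W_{l+1}$ has the law of $S$. Therefore
$$h(w_i)\le w_i\,\mathbb E[1/S\mid i_1=i]\le r\,h(w_i),$$
where
$$h(y)=\mathbb E\min\{1,y/S\}=y\int_y^\infty\mathbb P(S\le z)\,\frac{dz}{z^2}.$$

For $z\ge w_n$, let $\varrho(z)=\rho_j$ with $j=\#\{i:w_i>z\}$, and let $I(z)=\int_z^\infty\varrho(x)\,dx/x$. Independence gives $\mathbb P(S\le z)=\prod_{l\ge0}r^{-\varrho(zr^l)}$. Since $\varrho$ is non-increasing, comparison of the sum with the integral yields
$$\mathbb P(S\le z)\le e^{-I(z)}\le\mathbb P(S\le rz).$$
Consequently $J/r\le h(w_i)\le J$, where
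$$J=\int_0^\infty e^{-\varphi(x)}dx,\qquad\varphi(x)=x+I(w_ie^x).$$

The function $\varphi$ is convex and piecewise linear, with slopes of the form $1-\rho_j$. Its minimum on $[0,\infty)$ is
$$\int_{w_i}^\infty\min\{1,\varrho(z)\}\frac{dz}z=-\log\Pi_i.$$
The slopes are at most $1$, so $J\ge\Pi_i$. They are at least $\chi$ in absolute value, so $J\le2\Pi_i/\chi$. Finally, $\varphi(x)=x$ for $x\ge\log(w_1/w_i)$, so
$$J\le\Pi_i\log(w_1/w_i)+w_i/w_1\le\Pi_i\big(1+\log(w_1/w_i)\big).$$
Combining these estimates proves the theorem. ∎

## Appendix C. Proofs of the Upper Bounds

### C.1 The potential

Let $\Gamma_i=F-f_i\ge0$. In each case of Theorem 2 we construct a function $P\ge0$ with $1$-Lipschitz gradient and a set $\mathcal B$ such that
$$\|\nabla P\|\le D,\qquad\langle\nabla f_i,\nabla P\rangle\ge\Delta-\Gamma_i\quad\text{on }\mathcal B,\text{ for all }i.\tag{10}$$

*Convex case.* Take $P=\frac12\|\theta-\theta^*\|^2$ and
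$$\mathcal B=\{\theta:\ F(\theta)>F(\theta^*)+\Delta,\ \|\theta-\theta^*\|\le D\}.$$
Convexity gives $\langle\nabla f_i(\theta),\theta-\theta^*\rangle\ge f_i(\theta)-F(\theta^*)$, which implies (10).

*Non-convex case.* The function $F+\frac L2\|\cdot\|^2$ is convex. Let $\hat\theta$ be the minimizer defining $\mathcal M(\theta)$, and put $z=\theta-\hat\theta$. Then $\nabla\mathcal M(\theta)=2Lz\in\partial F(\hat\theta)$ (Davis and Drusvyatskiy, 2019). Take
$$P=(\mathcal M-\inf F)/(2L),\qquad\mathcal B=\{\theta:\ L\|z\|^2>\Delta\}.$$
Thus $\nabla P=z$ and $\|z\|\le K/(2L)=D$.

For two points, weak convexity gives $2\langle z-z',\hat\theta-\hat\theta'\rangle\ge-\|\hat\theta-\hat\theta'\|^2$. Expanding the square shows that $\|\theta-\theta'\|^2\ge\|z-z'\|^2$, so $\nabla P$ is $1$-Lipschitz.

The problem defining $\hat\theta$ is $L$-strongly convex, so $F(\theta)-F(\hat\theta)\ge\frac{3L}2\|z\|^2$. Smoothness of $f_i$ then gives
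$$\langle\nabla f_i(\theta),z\rangle\ge f_i(\theta)-F(\hat\theta)-\tfrac L2\|z\|^2\ge L\|z\|^2-\Gamma_i(\theta),$$
which implies (10).

It suffices to prove that, whenever $N\le T$ and $\theta^1,\dots,\theta^N\in\mathcal B$,
$$P(\theta^{N+1})\le P(\theta^1)-c_0\gamma N+o(1).\tag{11}$$
Indeed, $c_0t>P(\theta^1)$ in both cases, so with high probability the iterates leave $\mathcal B$ by time $T$. In the convex case, (11) gives $P\le D^2/8+o(1)$ at the first exit. That point lies inside the ball of radius $D$, so it satisfies $F\le F(\theta^*)+\Delta$.

We may assume that $\mathcal B$ is non-empty. Then (10), applied to a maximal loss, gives $\Delta\le KD$.

### C.2 Proof of Theorem 2

Put $\eta=8Be^{-\Delta/\lambda}$. Either branch of (2) implies $\eta\le1$, and hence $\Delta\ge\lambda$. Fix an integer $\ell\ge1$ with $\eta r^\ell\ge1$.

Let $i_k^*$ be the first index maximizing $f_i(\theta^k)$. Let $H_k$ indicate that batch $k$ contains $i_k^*$. Since $i_k^*$ is $\mathcal F_{k-1}$-measurable, $H_k$ is independent of $\mathcal F_{k-1}$. Its mean is $1-r^{-\rho}\ge B/(2n)$.

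Work on the event (9), with $\theta^1,\dots,\theta^N\in\mathcal B$. Put $\mu_k=n\max_i\pi_i^k\in[1,n]$.

*Step 1: the numerator.* For $k_0\le k\le N$, (9) gives $n\pi_i^k\le2\mu_ke^{-\Gamma_i/\lambda}$ and $n\pi^k_{i_k^*}\ge\mu_k/2$. Since $\sup_xe^{-x/\lambda}(x-\Delta)=\lambda e^{-1-\Delta/\lambda}$, every $i$ satisfies
$$n\pi_i^k(\Delta-\Gamma_i)\ge-\mu_k\Delta e^{-\Delta/\lambda}=-\frac{\mu_k\Delta\eta}{8B}.$$
By (10), it follows that
$$\langle\nabla P(\theta^k),g^k\rangle\ge-\frac{\mu_k\Delta\eta}{8B}\ \text{ always},\qquad\langle\nabla P(\theta^k),g^k\rangle\ge\frac{\mu_k\Delta}{4B}\ \text{ if }H_k=1.\tag{12}$$

*Step 2: the denominator.* We have $\|g^j\|\le K\mu_j$ and $\varepsilon\le K$. By (8), $s_k\le2K\mu_k/\sqrt\delta$ for small stepsizes. Hence
$$\psi_k^+\ge\frac{\sqrt\delta\,\Delta}{8BK}H_k.$$
Now let $k\ge k_0+\ell$. Let $A_k$ be the least $l\in\{0,\dots,\ell-1\}$ with $H_{k-l}=1$, or $\ell$ if there is none. If $A_k=l<\ell$, then (12) and (8) give
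$$s_k\ge r^{-l}\|g^{k-l}\|\ge r^{-l}\frac{\mu_k\Delta}{8BD}.$$
We also have $|\psi_k|\le D$ and $s_k\ge\varepsilon/\sqrt\delta$. In all cases, therefore,
$$\psi_k^-\le\zeta_k:=\min\Big\{D,\ D\eta r^{A_k},\ \frac{n\sqrt\delta\,\Delta e^{-\Delta/\lambda}}\varepsilon\Big\}.$$

*Step 3: the drift.* Let $\sigma=\min\{\rho,1/2\}$. For all $z>0$ we have $\mathbb P(r^{A_k}>z)\le z^{-\sigma}$, so
$$\mathbb E\min\{1,\eta r^{A_k}\}\le\int_0^1(\eta/x)^\sigma dx\le2\eta^\sigma.$$
The first branch of (2) says that $2\kappa_+D\eta^\sigma\le c_0$. The second says that $\kappa_+$ times the third entry of $\zeta_k$ is at most $c_0$. In either case $\kappa_+\mathbb E\zeta_k\le c_0$. Hence
$$Z_k=\kappa_-\frac{\sqrt\delta\,\Delta}{8BK}H_k-\kappa_+\zeta_k$$
has mean at least $2c_0-c_0=c_0$.

The variable $Z_k$ is defined on the whole probability space and is independent of $\mathcal F_{k-\ell}$. On the event considered, it bounds the $k$-th summand of (6) from below. The first $k_0+\ell$ steps contribute $o(1)$, so Lemma 9 gives (11). ∎

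### C.3 Proof of Proposition 5

Lemmas 7 and 8 still apply, and now $s_k\le2K/\sqrt\delta$. Let $H_k$ indicate that the gradient batch contains $i_k^*$. Let $U_k$ indicate that it contains an index with $\Gamma_i(\theta^k)>\Delta$.

Suppose that $\theta^k\in\mathcal B$ and that (9) holds at step $k$. Both conditions are $\mathcal F_{k-1}$-measurable, and they give
$$\mathbb E[H_k\mid\mathcal F_{k-1}]\ge\frac B{4n},\qquad\mathbb E[U_k\mid\mathcal F_{k-1}]\le2Bne^{-\Delta/\lambda}.$$
By (10), $|\psi_k|\le D$ and $\Delta\le KD$,
$$\kappa_-\psi_k^+-\kappa_+\psi_k^-\ge\kappa_-\frac{\sqrt\delta\,\Delta}{2BK}H_k-2\kappa_+DU_k.$$
The right side has conditional mean at least $4c_0-4\kappa_+DBne^{-\Delta/\lambda}\ge2c_0$. Inequality (6) and Lemma 9 again give (11). ∎

## Appendix D. Proof of the Lower Bound

### D.1 Proof of Theorem 3

Take $P(\theta)=\frac12((\theta+x)^+)^2$ and set
$$y=\frac1{2n}\exp\Big(-\frac{nx}{(n-1)\lambda}\Big).$$
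Condition (4) implies
$$\varepsilon\le y,\qquad\Big(\frac y{rn}\Big)^\rho>\frac{5\kappa B}{\sqrt\delta\,n}.\tag{13}$$
Let $\ell$ be the least integer with $nr^{-\ell}\le y$. Let $H_k$ indicate that batch $k$ contains sample $1$. Let $G_k$ indicate that none of the batches $k-\ell+1,\dots,k$ contains it. Then
$$\mathbb EH_k\le B/n,\qquad\mathbb EG_k=r^{-\rho\ell}\ge(y/(rn))^\rho.$$
By (13), the variable
$$Z_k=\tfrac15\kappa_-\sqrt\delta\,G_k-\kappa_+H_k$$
has a positive mean $c_1$, which does not depend on $t$ or the stepsizes.

Work on the event (9), with $k\ge k_0+\ell$. Put $y_k=\frac n{n-1}\min_{i\ge2}\pi_i^k$. The losses $f_2,\dots,f_n$ coincide, so $H_k=0$ implies $g^k\in[y_k,2y_k]$.

Suppose that $\theta^k>-x$. Then $F(\theta^k)-f_i(\theta^k)\le nx/(n-1)$ for $i\ge2$, and (9) gives $y_k\ge y$. If also $G_k=1$, then (8) and $|g^j|\le n$ yield
$$\delta s_k^2\le(4y_k)^2+\beta_2^\ell n^2+\varepsilon^2\le18y_k^2,$$
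so $g^k/s_k\ge\sqrt\delta/5$.

Moreover $|g^k|\le s_k$ always, and $P'(\theta^k)=0$ when $\theta^k\le-x$. In every case, therefore,
$$\kappa_-\psi_k^+-\kappa_+\psi_k^-\ge P'(\theta^k)Z_k=P'(\theta^{k-\ell})Z_k+O(\gamma).$$
The factor $P'(\theta^{k-\ell})$ is bounded and $\mathcal F_{k-\ell}$-measurable, and $Z_k$ is independent of $\mathcal F_{k-\ell}$. By (6) and Lemma 9, for all $N\le T$,
$$P(\theta^{N+1})+c_1\gamma\sum_{k\le N}P'(\theta^k)\le P(\theta^1)+o(1).$$

If $\theta^1\le-x$, then $P(\theta^1)=0$, so $\theta^k\le-x+o(1)$. This is the first claim.

If $\theta^1=0$, the time average of $P'(\theta^k)$ is at most $x^2/(2c_1t)+o(1)$. The second claim follows from $F(\theta)\ge-\theta\ge x-P'(\theta)$. ∎

### D.2 Proof of Corollary 4

As $n\to\infty$ we have $\rho\to0$. Fix $\Delta>x$ and take $D=2$. The left side of (2) equals $(\Delta/x)\log n/\rho$, and the right side equals $(\log n+O(1))/\rho$. Theorem 2 therefore gives $\limsup\Delta_n\le x$.

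The right side of (4) tends to $x$. Applying Theorem 3 with $\theta^1=-1$ and any fixed level $x'\in(0,x)$ gives $\liminf\Delta_n\ge x'$. ∎

## Appendix E. Proof of Theorem 6

By (8), it suffices to treat a general slowly varying rule. Define
$$W_k=\frac nB\sum_b\pi^k_{i_b},\qquad V_k=\sum_{l\le k}\beta_2^{k-l}W_l^2,\qquad R=\frac{8nB}{\sqrt\delta},$$
$$Q_k=\frac{\beta_2V_{k-1}}{R^2},\qquad\phi_k=\frac{W_k}{\sqrt{W_k^2+Q_k}}.$$
If $j$ is not in batch $k$, then $g_j^k=-W_k$. For every $j$,
$$|g_j^k|\le2nW_k,\qquad|g_j^k+W_k|\le2n^2\pi_j^k.$$

Let $s_{k,j}$ be the quantity $s_k$ for coordinate $j$, and put
$$U_k=\sum_j\frac{(g_j^k)^-}{s_{k,j}}\in[0,n],\qquad Y_k=\sum_j\frac{(g_j^k)^+}{s_{k,j}}\in[0,B].$$
The mean loss equals $\sum_j\theta_j$. By (5),
$$\sum_j\theta_j^{N+1}\ge\gamma\sum_{k\le N}(\kappa_-U_k-\kappa_+Y_k).\tag{14}$$
We compare the decrease at step $k$ with the increase at step $k'=k+\ell-1$.

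*Step 1: the decrease.* Only coordinates $j$ in batch $k$ contribute to $Y_k$, and they satisfy $n\pi_j^k\le BW_k$. For small stepsizes, slow variation gives
$$\sum_{l\le k}\beta_2^{k-l}(\pi_j^l)^2\le4(\pi_j^k)^2/\delta.$$
By the triangle inequality,
$$\sqrt{V_k}\le s_{k,j}+4n^2\pi_j^k/\sqrt\delta\le s_{k,j}+RW_k/2.$$
Thus either $RW_k\ge\sqrt{V_k}$ or $s_{k,j}\ge\sqrt{V_k}/2$. In both cases
$$|g_j^k|/s_{k,j}\le\min\{1,RW_k/\sqrt{V_k}\}\le\sqrt2\,\phi_k.$$
Hence
$$Y_k\le\sqrt2\,B\phi_k.\tag{15}$$

*Step 2: the increase.* At least $n-B\ell$ coordinates occur in none of the batches $k,\dots,k'$. The choice of $\ell$ gives $\beta_2^{\ell-1}(2nR)^2\le1$, so each such coordinate satisfies
$$s_{k',j}^2\le\sum_{l=k}^{k'}W_l^2+4n^2\beta_2^\ell V_{k-1}+\frac{\varepsilon^2}\delta\le\sum_{l=k}^{k'}W_l^2+Q_k+\frac{\varepsilon^2}\delta.$$
Define $X_l$ like $W_l$, from batch $l$ but with the weights $\pi^k$. Given $\mathcal F_{k-1}$, the variables $X_k,\dots,X_{k'}$ are i.i.d., and $X_k=W_k$. For small stepsizes, $X_l/2\le W_l\le2X_l$.

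On the event $\mathcal G_k=\{Q_k\ge\varepsilon^2/\delta\}\in\mathcal F_{k-1}$ we obtain
$$U_{k'}\ge\frac{n-B\ell}4\cdot\frac{X_{k'}}{\sqrt{\sum_lX_l^2+Q_k}}.$$
By exchangeability,
$$\mathbb E\Big[\frac{X_{k'}}{\sqrt{\sum_lX_l^2+Q_k}}\,\Big|\,\mathcal F_{k-1}\Big]=\frac1\ell\,\mathbb E\Big[\frac{\sum_lX_l}{\sqrt{\sum_lX_l^2+Q_k}}\,\Big|\,\mathcal F_{k-1}\Big]\ge\frac1\ell\,\mathbb E[\phi_k\mid\mathcal F_{k-1}].$$
The last step uses $\sum_lX_l\ge(\sum_lX_l^2)^{1/2}\ge X_k$ and the monotonicity of $x\mapsto x/\sqrt{x^2+Q_k}$. Since $n\ge13\kappa B\ell$,
$$\mathbb E[U_{k'}\mid\mathcal F_{k-1}]\ge3\kappa B\,\mathbf 1_{\mathcal G_k}\,\mathbb E[\phi_k\mid\mathcal F_{k-1}].\tag{16}$$

*Step 3: a uniform margin.* At each step, with conditional probability at least $1/n$, the batch contains a sample of largest weight. In that case $W_k\ge1/B$. Since $V_{k-1}\le n^2/\delta$, we always have $Q_k\le1/(64B^2)$. Hence
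$$\mathbb E[\phi_k\mid\mathcal F_{k-1}]\ge\frac1{2n}.$$
Put $h=\lceil n\log(12n)\rceil$ and $\varepsilon_*=\sqrt\delta\,\beta_2^{h/2}/(BR)$. If $W_l\ge1/B$ for one of the $h$ steps before $k$, then $\mathcal G_k$ holds. So for $k>h$,
$$\mathbb P(\mathcal G_k^c\mid\mathcal F_{k-h-1})\le(1-1/n)^h\le\frac1{12n}.$$

Let $Z_k=\kappa_-U_{k+\ell-1}-\kappa_+Y_k$. Combining (15), (16) and $\phi_k\le1$,
$$\mathbb E[Z_k\mid\mathcal F_{k-h-1}]\ge\kappa_+B\Big(\frac{3-\sqrt2}{2n}-\frac3{12n}\Big)\ge\frac{\kappa_+B}{4n}.$$
The sum in (14) differs from $\sum_{h<k\le N-\ell+1}Z_k$ by a bounded amount. Lemma 9, applied with lag $h+\ell$, completes the proof. ∎
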